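# On the Existence of Attracting Almost Periodic Solutions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Krstic recently proved that an almost periodic system has an almost periodic solution attracting every solution that ultimately stays in a given convex, compact set. Their main assumptions are that one such solution exists and that the matrix measure of the Jacobian on the set satisfies a contraction condition over finite time windows. This paper derives their theorem, in full, from a single inequality for solutions on a half-line. Existence, almost periodicity and attractivity are obtained by three substitutions in this inequality, with no compactness argument. The proof needs neither differentiability in time nor the uniform boundedness and Lipschitz assumption of the original statement. It is also shown that the remaining asymptotic contraction assumption follows from the window condition, and that the convergence is exponential.

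## 1. Introduction

A bounded solution of an almost periodic differential equation does not guarantee an almost periodic solution, even for scalar linear equations (see [5] and the book [3]). A standard additional assumption is that solutions approach one another, as in the convergent systems of Demidovich (see [8]). Karafyllis and Krstic studied a localized form of this assumption, first for periodic systems [6] and then for almost periodic systems [7]. They require contraction only on a convex, compact set, which need not be positively invariant, and they allow the contraction rate to change sign. Theorem 1 in [7] then provides an attracting almost periodic solution, and it is the basis of the entrainment results of that paper.

The proof in [7], which is the only one known to us, has three separate parts.

1. A bounded solution on the whole real line is constructed by means of the Arzelà-Ascoli theorem, a second extraction of subsequences, continuous dependence on initial conditions and a continuation argument.
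2. This solution is compared with its own shifts, and almost periodicity is deduced through a characterization by basic frequencies.
3. Another estimate gives attractivity.

The first part has to precede the second because the window condition (property (I) below) is exploited by taking a supremum over the whole real line.

In this work we apply the window condition to the scalar integrating factor alone, where it amounts to a geometric series. The shift estimate then holds for solutions that are known only on a half-line (Lemma 1), and it does the work of all three parts. It shows that suitable shifts of the given solution form a Cauchy sequence, that their limit is almost periodic, and that the limit is attracting. We use no subsequences, no theorem on the existence, continuation or continuous dependence of solutions, and nothing about almost periodic functions beyond their definition.

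The ingredients have precedents. Property (I), the differential inequality for a shifted solution and the constant $M$ below are those of [7]. Estimates by matrix measures are classical, and so is the passage from a bounded integral to exponential decay that we use in Proposition 1 (see [1]). The idea of using a stability estimate to show that the forward shifts of one bounded solution converge to an almost periodic solution goes back to Hale [4] and Yoshizawa [11, 12], who worked with Lyapunov functions; see also Coppel [2]. For positively invariant sets a fixed point argument is available instead (see for instance [10]). Our contribution is the observation that property (I) leads directly to an estimate of the Hale-Yoshizawa type, and that this estimate is all that the theorem requires.

The paper is organized as follows. Section 2 states the theorem and the inequality behind it. Section 3 contains two examples on the sharpness of the conclusions. The proofs are in Section 4, extensions are in Section 5, and Section 6 concludes.

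**Notation and Basic Notions**

* We fix an arbitrary norm $|\cdot|$ of $\mathbb{R}^n$ and write $\|\cdot\|$ for the induced matrix norm. The matrix measure of $G\in\mathbb{R}^{n\times n}$ is $\mu(G)=\lim_{h\to0^+}h^{-1}(\|I_n+hG\|-1)$. It is a convex, continuous function of $G$ with $|\mu(G)|\le\|G\|$ (see [9]).
* For $x:\mathbb{R}\to\mathbb{R}^n$ and $\tau\in\mathbb{R}$ we set $\|x\|_\infty=\sup_{t\in\mathbb{R}}|x(t)|$ and $(\delta_\tau x)(t)=x(t+\tau)$.
* The upper right Dini derivative is $D^+g(t)=\limsup_{h\to0^+}h^{-1}(g(t+h)-g(t))$. A continuous function with $D^+g\le0$ on an interval is non-increasing there.
* For a continuous map $f:\mathbb{R}\times\mathbb{R}^n\to\mathbb{R}^n$ and a non-empty set $C\subseteq\mathbb{R}^n$ we define
$$F(\tau):=\sup\{\,|f(t+\tau,z)-f(t,z)|:t\in\mathbb{R},\ z\in C\,\}\in[0,+\infty]. \tag{1.1}$$
Notice that $F(0)=0$, $F(-\tau)=F(\tau)$ and $F(\sigma+\tau)\le F(\sigma)+F(\tau)$.

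The next two definitions are the ones used in [7].

**Definition 1:** *The map $f$ is almost periodic in $t$ uniformly in $x\in C$ if for each $\varepsilon>0$ there is $\ell>0$ such that every closed interval of length $\ell$ contains a number $\tau$ with $F(\tau)\le\varepsilon$.*

**Definition 2:** *A countable set $\Omega\subset\mathbb{R}$, linearly independent over the rationals, is a set of basic frequencies of $f$ if $F(\tau_k)\to0$ for every real sequence $\{\tau_k\}$ with $\exp(i\omega\tau_k)\to1$ for all $\omega\in\Omega$.*

For a continuous function $x:\mathbb{R}\to\mathbb{R}^n$, both definitions apply with $\|\delta_\tau x-x\|_\infty$ in place of $F(\tau)$. Neither depends on the choice of norm.

## 2. Main Results

We study the system

$$\dot x(t)=f(t,x(t)),\qquad x(t)\in\mathbb{R}^n, \tag{2.1}$$

where $f$ and $\partial f/\partial x$ are continuous on $\mathbb{R}\times\mathbb{R}^n$. Our contraction assumption is that of [7].

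**(H)** *The set $C\subseteq\mathbb{R}^n$ is non-empty, convex and compact, and $p\in C^0(\mathbb{R})$ satisfies $\mu\left(\frac{\partial f}{\partial x}(t,z)\right)\le-p(t)$ for all $t\in\mathbb{R}$, $z\in C$. Moreover, there are constants $K,c>0$ such that every $t\in\mathbb{R}$ has the following property:*

**(I)** *for some $t_0<t$ we have $\displaystyle\int_{t_0}^tp(s)\,ds\ge c$ and $\displaystyle\int_{t_0}^t\exp\left(-\int_l^tp(s)\,ds\right)dl\le K$.*

Throughout, $F$ is given by (1.1) and $M:=K/(1-e^{-c})$.

**Theorem 1-An attracting almost periodic solution:** *Suppose that (H) holds, that $\int_0^{+\infty}p(s)\,ds=+\infty$, and that $f$ is almost periodic in $t$ uniformly in $x\in C$. Suppose also that some solution of (2.1) stays in $C$ for all sufficiently large times. Then (2.1) has a solution $x^*\in C^1(\mathbb{R};C)$ with the following properties.*

**(a)** *For all $\tau\in\mathbb{R}$,*
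$$\|\delta_\tau x^*-x^*\|_\infty\le MF(\tau). \tag{2.2}$$
*In particular, $x^*$ is almost periodic, and every set of basic frequencies of $f$ is a set of basic frequencies of $x^*$.*

**(b)** *For every $T\in\mathbb{R}$, every solution $y:[T,+\infty)\to C$ of (2.1) and all $t\ge T$,*
$$|y(t)-x^*(t)|\le|y(T)-x^*(T)|\exp\left(-\int_T^tp(s)\,ds\right). \tag{2.3}$$
*In particular, $\lim_{t\to+\infty}|y(t)-x^*(t)|=0$ for every solution $y$ that ultimately stays in $C$.*

Theorem 1 contains Theorem 1 in [7]. The statement about frequencies in (a) is what is meant, and proved, in [7] by saying that $x^*$ has the same basic frequencies as $f$ (see also Example 2). The theorem in [7] makes two further assumptions: that $f$ is $C^1$ in $(t,x)$, and that $f$ is bounded and Lipschitz in $x$ on every compact set, uniformly in $t$ (assumption (A) there). We need neither. Hence Theorem 1 applies directly to a control system with a $C^1$ right-hand side whose almost periodic input is merely continuous.

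The proof rests on the following inequality, which does not involve almost periodicity.

**Lemma 1-Shift estimate on a half-line:** *Suppose that (H) holds and let $x,y:[T,+\infty)\to C$ be solutions of (2.1). Then for all $t\ge T$ and $\tau\ge0$,*

$$|x(t+\tau)-y(t)|\le MF(\tau)+|x(T+\tau)-y(T)|\exp\left(-\int_T^tp(s)\,ds\right). \tag{2.4}$$

It is used three times:

> two large almost periods give a Cauchy sequence → a fixed shift $\tau$ gives almost periodicity of the limit → the shift $\tau=0$ gives attractivity.

The next result is not needed for Theorem 1. It shows that the assumption $\int_0^{+\infty}p(s)\,ds=+\infty$ can be deleted and that the convergence in (b) is exponential.

**Proposition 1:** *Let $p\in C^0(\mathbb{R})$ and $K,c>0$ be such that (I) holds for every $t\in\mathbb{R}$. Then for each $T\in\mathbb{R}$ there is $N(T)>0$ such that*

$$\exp\left(-\int_T^tp(s)\,ds\right)\le N(T)\exp\left(-\frac{t-T}{M}\right)\quad\text{for all }t\ge T. \tag{2.5}$$

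*In particular, $\int_0^{+\infty}p(s)\,ds=+\infty$.*

## 3. Examples

The two examples below show the limits of what can be concluded in Theorem 1.

**Example 1:** Consider $\dot x=-ax+\cos(\omega t)$ with $a,\omega>0$, on the positively invariant interval $C=[-1/a,1/a]$. Assumption (H) holds with $p\equiv a$, $t_0=t-1$, $c=a$ and $K=(1-e^{-a})/a$, so that $M=1/a$. The almost periodic solution is a sinusoid of frequency $\omega$ and amplitude $(a^2+\omega^2)^{-1/2}$. Therefore
$$\|\delta_\tau x^*-x^*\|_\infty=(a^2+\omega^2)^{-1/2}F(\tau).$$
Letting $\omega\to0^+$ shows that the constant $M$ in (2.2) cannot be reduced in general. The rate $1/M$ in (2.5) is exact here. $\triangleleft$

**Example 2:** For $\dot x=-(2+\sin t)x$, Theorem 1 applies with $C=[-1,1]$ and $p\equiv1$, and gives $x^*\equiv0$. Thus a basic frequency of $f$ need not actually occur in $x^*$. The statement about frequencies, both here and in [7], says that $x^*$ requires no frequencies beyond those of $f$. $\triangleleft$

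## 4. Proofs

We write $E(t):=\exp\left(\int_0^tp(s)\,ds\right)$, so that $\dot E=pE$ and $\exp\left(-\int_l^tp(s)\,ds\right)=E(l)/E(t)$.

**Proof of Lemma 1:** Property (I) says that for each $t$ there is $t_0<t$ with $E(t_0)\le e^{-c}E(t)$ and $\int_{t_0}^tE(l)\,dl\le KE(t)$. Applying it repeatedly, we obtain times $t=s_0>s_1>s_2>\cdots$ with

$$E(s_j)\le e^{-jc}E(t),\qquad\int_{s_{j+1}}^{s_j}E(l)\,dl\le Ke^{-jc}E(t).$$

Since $E(s_j)\to0$ while $E$ is positive and continuous, we have $s_j\to-\infty$. Summing over $j$ gives

$$\int_{-\infty}^tE(l)\,dl\le ME(t)\quad\text{for all }t\in\mathbb{R}. \tag{4.1}$$

Now fix $\tau\ge0$. We may assume that $F(\tau)<+\infty$. For $t\ge T$, the difference $v(t):=x(t+\tau)-y(t)$ satisfies $\dot v=Gv+r$, where

$$G(t):=\int_0^1\frac{\partial f}{\partial x}\big(t,y(t)+\lambda v(t)\big)\,d\lambda,\qquad r(t):=f(t+\tau,x(t+\tau))-f(t,x(t+\tau)).$$

Here $|r(t)|\le F(\tau)$ by (1.1), and $\mu(G(t))\le-p(t)$ because $C$ and $\mu$ are convex. From

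$$|v(t+h)|\le\|I_n+hG(t)\|\,|v(t)|+hF(\tau)+o(h)\qquad(h\to0^+)$$

we get $D^+|v|\le-p|v|+F(\tau)$, that is, $D^+(E|v|)\le F(\tau)E$. Hence

$$E(t)|v(t)|\le E(T)|v(T)|+F(\tau)\int_T^tE(l)\,dl. \tag{4.2}$$

Dividing by $E(t)$ and using (4.1), we obtain (2.4). $\triangleleft$

**Proof of Theorem 1:** Let $x:[T,+\infty)\to C$ be a solution, which exists by assumption, and put $\eta(t):=\operatorname{diam}(C)E(T)/E(t)$. Then $\eta(t)\to0$ as $t\to+\infty$, and Lemma 1 with $y=x$ gives

$$|x(t+\tau)-x(t)|\le MF(\tau)+\eta(t)\quad\text{for }t\ge T,\ \tau\ge0. \tag{4.3}$$

By Definition 1 there is an increasing sequence $\tau_k\to+\infty$ with $F(\tau_k)\to0$. Set $x_k(t):=x(t+\tau_k)$. On any given compact interval, $x_k$ is defined for all large $k$.

*Existence.* For $j\ge k$, we use (4.3) at the time $t+\tau_k$ with the shift $\tau_j-\tau_k$:

$$|x_j(t)-x_k(t)|\le M\big(F(\tau_j)+F(\tau_k)\big)+\eta(t+\tau_k).$$

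Thus $x_k$ converges, uniformly on compact intervals, to a function $x^*:\mathbb{R}\to C$. Since $|\dot x_k(t)-f(t,x_k(t))|\le F(\tau_k)$ and $f$ is continuous, $\dot x_k$ converges to $f(\cdot,x^*(\cdot))$ uniformly on compact intervals. Therefore $x^*$ is a $C^1$ solution of (2.1).

*Almost periodicity.* For $t\in\mathbb{R}$ and $\tau\ge0$, we use (4.3) at the time $t+\tau_k$ with the shift $\tau$:

$$|x_k(t+\tau)-x_k(t)|\le MF(\tau)+\eta(t+\tau_k).$$

Letting $k\to+\infty$ gives (2.2) for $\tau\ge0$, and hence for all $\tau$, because both sides of (2.2) are even in $\tau$. By (2.2), the conditions in Definitions 1 and 2 pass from $f$ to $x^*$. This proves (a).

*Attractivity.* Lemma 1 for the solutions $x^*$ and $y$, with $\tau=0$, is (2.3). Its right-hand side tends to zero because $\int_0^{+\infty}p(s)\,ds=+\infty$. This proves (b). $\triangleleft$

**Proof of Proposition 1:** Inequality (4.1) was derived from (I) alone. It says that $W(t):=\int_{-\infty}^tE(l)\,dl$ satisfies $0<W\le ME=M\dot W$. Hence $W(t)e^{-t/M}$ is non-decreasing, and for $t\ge T$,

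$$ME(t)\ge W(t)\ge W(T)e^{(t-T)/M}.$$

This is (2.5) with $N(T)=ME(T)/W(T)$. $\triangleleft$

## 5. Extensions

**Uniformly recurrent and periodic systems.** The construction of $x^*$ and the proofs of (2.2) and (2.3) use almost periodicity only to obtain a sequence $\tau_k\to+\infty$ with $F(\tau_k)\to0$. The existence of such a sequence is the definition of uniform recurrence of $f$. With this assumption in place of almost periodicity, the same proof gives (2.2) and (b), and (2.2) shows that $x^*$ is uniformly recurrent. This is Theorem 1' in [7]. If $F(\tau)=0$ for some $\tau>0$, then $x^*$ is $\tau$-periodic by (2.2).

**Banach spaces.** Theorem 1 remains true if $\mathbb{R}^n$ is replaced by a Banach space, $C$ is closed, bounded and convex, and $f$ and its Fréchet derivative in $x$ are continuous (the latter in the operator norm). The proof is unchanged. In particular, $f(t,x_k(t))\to f(t,x^*(t))$ uniformly on compact intervals, because $f$ is continuous and the graph of $x^*$ over such an interval is compact.

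**Contraction in either direction of time.** Theorem 2 in [7] is not needed above, but it can also be read off from (4.2); the argument is the one given in [7]. Let $f$ be almost periodic in $t$ uniformly in $x\in C$, and let $x:\mathbb{R}\to C$ be a solution. Keep the first sentence of (H), and suppose also that $\beta\in C^0(\mathbb{R})$ satisfies $\mu\left(-\frac{\partial f}{\partial x}(t,z)\right)\le-\beta(t)$ on $\mathbb{R}\times C$. Assume that there are $K,c>0$ such that, for each $t$, property (I) holds either for $p$ at $t$ or for $s\mapsto\beta(-s)$ at $-t$.

Estimate (4.2) does not use (I), and for $y=x$ defined on $\mathbb{R}$ it holds for all real $\tau$ and all $T\le t$. We apply it with $T=t_0$, to (2.1) in the first case and to the time-reversed system in the second. In both cases,

$$|x(t+\tau)-x(t)|\le e^{-c}\|\delta_\tau x-x\|_\infty+KF(\tau).$$

Taking the supremum over $t$ shows that $x$ satisfies (2.2). Hence $x$ is almost periodic and inherits the basic frequencies of $f$.

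## 6. Conclusions

The existence and attractivity theorem of [7] follows from the single estimate (2.4), which combines one differential inequality with one geometric series. Since the estimate holds on a half-line, the almost periodic solution is obtained directly as the limit of shifts of the given solution, and no preliminary construction of a bounded solution on the real line is required. The boundedness and Lipschitz assumption (A) of [7], differentiability in time and the divergence of $\int_0^{+\infty}p(s)\,ds$ can all be removed from the hypotheses.
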